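# Drift Control of Nondegenerate Diffusions with Decentralized Information: A Short Proof of Discrete-Time Approximation, and Existence under Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the discrete-time approximation theorem of Pradhan and Yüksel for finite-horizon control of diffusions under full, partial and decentralized information. As in their work, action spaces are compact, coefficients and costs are bounded, and the diffusion matrix is uncontrolled, locally Lipschitz and uniformly nondegenerate. Drifts and costs need only be measurable in the state and continuous in the action. Their accompanying claims, that the cost is continuous on decentralized relaxed policies and that an optimal such policy exists, are false as stated: we give counterexamples with two agents. We prove existence when the actions enter the cost and drift additively and, in the local-state model, the coupling drift does not involve the actions. This includes both single-controller models.

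## 1. Introduction

This paper revisits the results of Pradhan and Yüksel [16] on controlled diffusions under four information structures: full observation, partial observation, a team with local measurements, and a team with local states. For each structure, [16] asserts that the cost is continuous on wide-sense relaxed policies, that an optimal policy exists, and that piecewise constant policies computed from a discrete-time model are near optimal. We prove the approximation assertion at full strength, by one argument for all four structures. The other two assertions cannot be proved at full strength, because they fail in both team models.

Removing the control from the dynamics by a change of measure goes back to Beneš [1] and Duncan and Varaiya [5], and for discrete-time teams to Witsenhausen [17]. Wide-sense policies are due to Fleming and Pardoux [7]. For one partially informed controller, Li, Tan and Tang [15] prove convergence of discrete-time schemes using the compactification methods of [6, 14]. They need Lipschitz coefficients but allow a controlled diffusion matrix, which we do not.

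The approximation proof in [16] combines a martingale problem, tightness, Skorokhod representation, the chattering lemma, Lusin's theorem, and a lemma asserting $L^1$ continuity of the Girsanov density. Demirci, Pradhan and Yüksel [4] expand its sampling step for one controller, using Dugundji's extension theorem and quoting the continuity theorem of [16]. The $L^1$ lemma is false (Remark 2.1). We use instead that the density is *weakly* continuous in $L^2$ on a fixed probability space, which follows from the Itô isometry. The approximation theorem then takes a variance bound, Fubini's theorem and a conditional expectation.

The ingredients have precedents. Weak topologies on Girsanov densities appear in [1, 5], and Lemma 2.1 is a non-Markovian relative of the continuity results in [2]. Drawing actions from a relaxed control on a time grid is studied in [3, 9], and our variance bound is that of [11, Example 2.10]. The removal of randomization is Kuhn's argument [12], as in [15, Lemmas 4.1–4.2]. Lemma 3.1 is a form of stable convergence [8], and the compactness arguments in Section 3 follow [7, 14]. It is known that marginal relaxed controls do not determine joint limits [11], and separability is a familiar hypothesis in differential games [13]. A related failure of weak closedness under partial information is given in [5].

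**Contributions and Main Results.** Assumptions (H1)–(H2) below are in force throughout. They are weaker than those of [16].

- (i) Theorem 4.1 proves near optimality of piecewise constant policies based on sampled observations, and convergence of the discrete-time values. It contains Theorems 2.7(ii), 3.1(iii), 4.1(iii), 4.2(iii) and 5.1–5.5 of [16]. Its proof needs only Section 2, and uses no compactness of policy spaces and no optimal policy.
- (ii) Theorems 3.2 and 3.3 prove existence under the separability condition (Sep), and also continuity under (Sep) in the local-measurement model. The condition is automatic for one controller, so Theorems 2.7(i) and 3.1(i)–(ii) of [16] follow.
- (iii) Proposition 5.1 disproves parts (i) and (ii) of Theorems 4.1 and 4.2 of [16]. Proposition 5.2 shows that with local states, existence can fail even if the drift and cost are affine in the actions.

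### Notation

- For a probability measure $\nu$ on actions, $f(x,\nu)=\int f(x,u)\,\nu(du)$.
- For a compact metric space $\mathbb A$, $\mathcal R(\mathbb A)$ is the set of measures $\nu_t(du)\,dt$ on $[0,T]\times\mathbb A$ with each $\nu_t$ a probability measure. It is compact and metrizable under weak convergence. Ordinary controls are identified with Dirac-valued elements.
- $\mathcal E(\int\alpha\,dV)=\exp\big(\int_0^T\alpha_t\cdot dV_t-\frac12\int_0^T|\alpha_t|^2dt\big)$. If $V$ is a Brownian motion and $|\alpha|\le\kappa$, this variable has mean one and second moment at most $e^{\kappa^2T}$.

Basic stochastic calculus, including Girsanov's theorem for bounded drifts, is used as in [10].

## 2. Full, Partial and Decentralized Information

There are $N\ge1$ agents. Agent $i$ observes a process $O^i$ and acts in a compact metric space $\mathbb U^i$. Put $\mathbb U=\prod_i\mathbb U^i$ and $\mathbf U=(U^1,\dots,U^N)$. From a given initial state, the team minimizes the expectation of
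$$\int_0^Tc(X_t,\mathbf U_t)\,dt+c_T(X_T).$$

### 2.1. The two models

**Model I (local measurements).** Here $O^i=Y^i$, with $Y^i_0=0$ and
$$dX_t=b(X_t,\mathbf U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY^i_t=g^i(X_t)\,dt+dB^i_t .$$
The case $N=1$ is the partially observed problem.

**Model II (coupled dynamics, local states).** Here $O^i=X^i$, $X=(X^1,\dots,X^N)$, and
$$dX^i_t=\big(b^i(X^i_t,U^i_t)+b^i_0(X_t,\mathbf U_t)\big)\,dt+\sigma^i(X^i_t)\,dW^i_t .$$
The case $N=1$ is the fully observed problem.

The driving Brownian motions are independent. We assume the following.

- **(H1)** The drifts, the $g^i$, $c$ and $c_T$ are bounded and Borel, and continuous in the action for each fixed state.
- **(H2)** The square matrices $\sigma$ and $\sigma^i$ are locally Lipschitz and bounded, with bounded inverses.

### 2.2. Measure transformation and policies

Let $V$ be a standard Brownian motion under a reference measure $Q$, with expectation $\mathbb E$.

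- In Model I, take $V=(V^0,V^1,\dots,V^N)$, $dX=\sigma(X)\,dV^0$, $Y^i=V^i$ and $\beta=(\sigma^{-1}b,g^1,\dots,g^N)$.
- In Model II, take $V=(V^1,\dots,V^N)$, $dX^i=\sigma^i(X^i)\,dV^i$ and $\beta=\big((\sigma^i)^{-1}(b^i+b^i_0)\big)_{i\le N}$.

In both cases $\beta$ is bounded. By (H2), $X$ is a fixed adapted function of $V$, and $O^i$ and $V^i$ generate the same completed filtration.

A *wide-sense policy* for agent $i$ is a law $\pi^i$ of a pair $(V^i,m^i)$, with $m^i\in\mathcal R(\mathbb U^i)$, under which $V^i$ is a Brownian motion for the filtration generated by $(V^i_{[0,t]},m^i_{[0,t]})$. We use progressively measurable versions of the kernels $m^i_t$. Under a team policy $\pi=(\pi^1,\dots,\pi^N)$, these pairs are independent of one another and of $V^0$. Let $\mathfrak U$ be the set of team policies, with the topology of weak convergence. This is the class $\mathfrak U_{\mathsf{DWS}}$ of [16], called $\mathfrak U_{\mathsf{WS}}$ or $\mathfrak U_{\mathsf{WRC}}$ there when $N=1$.

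The joint control is $\mu_t=m^1_t\otimes\dots\otimes m^N_t$. Define
$$Z(\mu)=\mathcal E\Big(\int\beta(X_t,\mu_t)\,dV_t\Big),\qquad C(\mu)=\int_0^Tc(X_t,\mu_t)\,dt+c_T(X_T),$$
$$J(\pi)=\mathbb E[Z(\mu)C(\mu)],\qquad J^*=\inf_{\mathfrak U}J .$$
By Girsanov's theorem, the equations of Section 2.1 hold with control $\mu$ under $P=Z(\mu)Q$, and $J$ is their expected cost. In Model I, [16] removes only the drift of the measurements. Girsanov's theorem, applied conditionally on $(Y^1,\dots,Y^N,\mu)$, shows that the two definitions of cost agree.

The following lemma is the main analytic tool.

**Lemma 2.1.** *Let $\alpha^n$ and $\alpha$ be uniformly bounded processes, progressively measurable for one filtration in which $V$ is a Brownian motion. If $\int_0^t(\alpha^n_s-\alpha_s)\,ds\to0$ in probability for each $t$, then $\mathcal E(\int\alpha^n dV)\to\mathcal E(\int\alpha\,dV)$ weakly in $L^2(Q)$.*

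The proof is in the Appendix. To apply the lemma, note that
$$\nu\mapsto\int_0^Tf(t,\nu_t)\,dt\quad\text{is continuous on }\mathcal R(\mathbb A)\tag{2.1}$$
whenever $f$ is bounded, measurable in $t$ and continuous in $u$. This holds because continuous functions are dense in $L^1([0,T];C(\mathbb A))$.

**Lemma 2.2.** *Assume (H1)–(H2). Let $\mu^n$ and $\mu$ be joint controls, progressively measurable for one filtration in which $V$ is a Brownian motion. If $\mu^n\to\mu$ in probability in $\mathcal R(\mathbb U)$, then $\mathbb E[Z(\mu^n)C(\mu^n)]\to\mathbb E[Z(\mu)C(\mu)]$.*

**Proof.** Passing to subsequences, we may assume almost sure convergence. Apply (2.1) along each path of $X$. Then $C(\mu^n)\to C(\mu)$ strongly in $L^2$ by bounded convergence, and $Z(\mu^n)\to Z(\mu)$ weakly in $L^2$ by Lemma 2.1. ⋄

**Remark 2.1.** Weak convergence cannot be improved to the $L^1$ convergence asserted in [16, Lemma 2.5]. The square waves $r_n(t)=(-1)^{\lfloor nt\rfloor}$ satisfy $|\int_s^tr_n|\le1/n$, and they converge in $\mathcal R([-1,1])$ to $\frac12(\delta_{-1}+\delta_1)$. For $b=u$ and $\sigma=1$, the densities $\exp(\int_0^Tr_n\,dV-T/2)$ all have the same nondegenerate lognormal law. The density of the limit control is $1$.

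## 3. Existence of Optimal Policies under Separability

For existence we impose one more condition.

- **(Sep)** The cost has the form $c(x,\mathbf u)=\sum_ic_i(x,u^i)$. In Model I, $b(x,\mathbf u)=\sum_ib_i(x,u^i)$. In Model II, no $b^i_0$ depends on $\mathbf u$.

For $N=1$ this is no restriction, since $b^1_0$ can be absorbed into $b^1$. The next lemma, also proved in the Appendix, handles integrands that are only measurable in the Brownian path.

**Lemma 3.1.** *Let $w$ be a probability measure on a Polish space $\mathsf E$, and let $\mathsf K$ be a compact metric space. Let $\rho_n\to\rho$ weakly as probability measures on $\mathsf E\times\mathsf K$. Assume that the first marginals of the $\rho_n$ have $w$-densities bounded in $L^2(w)$. Then the first marginal of $\rho$ has a density with the same bound, and $\int F\,d\rho_n\to\int F\,d\rho$ for every $F(e,k)$ that is Borel in $e$, continuous in $k$, and satisfies $\sup_k|F(\cdot,k)|\in L^2(w)$.*

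### 3.1. Partial observation and local measurements

Write $\mathbf Y=(Y^1,\dots,Y^N)$, and let $\lambda_\pi$ be the $Q$-law of $(\mathbf Y,\mu)$.

**Theorem 3.2.** *In Model I, under (H1)–(H2), the following hold.*

- *(i) $J(\pi)$ is a weakly continuous function of $\lambda_\pi$. It extends continuously to the closure of $\{\lambda_\pi:\pi\in\mathfrak U\}$ and attains the minimum value $J^*$ on that closure.*
- *(ii) If (Sep) also holds, then $J$ is continuous on $\mathfrak U$, and $\mathfrak U$ contains an optimal policy.*

**Proof.** (i) Factor $Z(\mu)=L(\mu)\,G(V^0,\mathbf Y)$, where
$$L(\mu)=\mathcal E\Big(\int\sigma^{-1}(X_t)b(X_t,\mu_t)\,dV^0_t\Big),\qquad G=\prod_i\mathcal E\Big(\int g^i(X_t)\,dY^i_t\Big).$$
The function $G$ is square integrable and does not depend on the policy. Since $(\mathbf Y,\mu)$ is independent of $V^0$, conditioning on it gives
$$J(\pi)=\int\Phi\,d\lambda_\pi,\qquad\Phi(y,\nu)=\mathbb E\big[L(\nu)\,G(V^0,y)\,C(\nu)\big],$$
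where $y$ and $\nu$ are deterministic.

For almost every $y$ we have $G(V^0,y)\in L^2$; put $\Phi=0$ for the other $y$. If $\nu^n\to\nu$, then $L(\nu^n)\to L(\nu)$ weakly in $L^2$ by Lemma 2.1, while $G(V^0,y)C(\nu^n)$ converges strongly. So $\Phi(y,\cdot)$ is continuous. It is bounded by a constant times $\|G(V^0,y)\|_{L^2}$, which is square integrable in $y$.

By Lemma 3.1, $\lambda\mapsto\int\Phi\,d\lambda$ is continuous on the laws whose first marginal is Wiener measure. These laws form a closed and tight set, hence a compact one. This proves (i).

(ii) Under (Sep), the drift and the running cost are sums of terms that each involve a single $m^i$. By (2.1), the argument above makes $\Phi(y,m^1\otimes\dots\otimes m^N)$ continuous in $(m^1,\dots,m^N)$. Lemma 3.1, applied to the measures $\pi^1\otimes\dots\otimes\pi^N$, then gives continuity of $J$ on $\mathfrak U$.

Each agent's policies form a tight set. This set is closed, because independence of $(V^i_{[0,t]},m^i_{[0,t]})$ from the later increments of $V^i$ survives weak limits. Thus $\mathfrak U$ is compact and the infimum is attained. ⋄

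### 3.2. Full observation and local states

In Model II the cost need not be continuous on $\mathfrak U$, even for $N=1$ (Remark 5.1). We therefore take limits after restoring each agent's own drift.

**Theorem 3.3.** *In Model II, under (H1), (H2) and (Sep), $\mathfrak U$ contains an optimal policy.*

**Proof.** Set
$$\theta^i_t=(\sigma^i)^{-1}(X^i_t)\,b^i(X^i_t,m^i_t),\qquad\eta^i_t=(\sigma^i)^{-1}(X^i_t)\,b^i_0(X_t),\qquad\rho^i=\mathcal E\Big(\int\theta^i\,dV^i\Big)\,\pi^i .$$
Expanding the squares in $Z(\mu)$ gives
$$J(\pi)=\int F\,d(\rho^1\otimes\dots\otimes\rho^N),\qquad F=C(\mu)\prod_i\mathcal E\Big(\int\eta^i\,dV^i\Big)\,e^{-\int_0^T\theta^i_t\cdot\eta^i_t\,dt}.\tag{3.1}$$
The stochastic exponentials in $F$ form a fixed square integrable function of $V$. The remaining factors are bounded, and they are continuous in $(m^1,\dots,m^N)$ by (Sep) and (2.1).

Take a minimizing sequence. The $V^i$-marginals of the corresponding $\rho^i_n$ have densities with respect to Wiener measure that are bounded in $L^2$. Hence the $\rho^i_n$ are tight, and along a subsequence $\rho^i_n\to\rho^i_*$ for every $i$. Lemma 3.1 gives $\int F\,d(\rho^1_*\otimes\dots\otimes\rho^N_*)=J^*$. It remains to show that each $\rho^i_*$ comes from a policy.

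Under $\rho^i_n$, the process $B_t=V^i_t-\int_0^t\theta^i_s\,ds$ is a Brownian motion for the canonical filtration. Equivalently,
$$\int f(V^i_{[0,s]},m^i_{[0,s]})\,\big[\varphi(B_t-B_s)-\bar\varphi_{t-s}\big]\,d\rho^i_n=0$$
for all $s<t$ and all bounded continuous $f,\varphi$, where $\bar\varphi_r$ is the mean of $\varphi$ under $\mathcal N(0,rI)$. The integrand is bounded, Borel in $V^i$ and continuous in $m^i$. By Lemma 3.1 the identity passes to $\rho^i_*$, so $B$ is a Brownian motion under $\rho^i_*$ as well.

By Girsanov's theorem, $\pi^i_*=\mathcal E(-\int\theta^i\,dB)\,\rho^i_*$ is a wide-sense policy, and $\mathcal E(\int\theta^i\,dV^i)\,\pi^i_*=\rho^i_*$. Now (3.1) gives $J(\pi_*)=J^*$. ⋄

## 4. Near Optimality of Policies Obtained from Sampled Models

Condition (Sep) is not assumed in this section.

**The discrete-time model.** Let $h=T/n$. Write $\mathfrak U_h\subset\mathfrak U$ for the deterministic policies of the form
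$$U^i_t=\gamma^i_j(O^i_0,O^i_h,\dots,O^i_{jh}),\qquad jh\le t<(j+1)h .$$
One transition of the discrete-time model of [16] runs the state and observation equations for time $h$ with the action held fixed. Its stage cost $\hat c(x,\mathbf u)$ is the expected running cost over that period, and its terminal cost is $c_T$.

The density $Z$ factors over the grid intervals, and the reference dynamics are Markov. Conditioning at grid times therefore shows that the discrete-time cost of a policy is exactly $J$. The discrete-time value is thus $J^*_h=\inf_{\mathfrak U_h}J$.

**Theorem 4.1.** *In either model, for every $N$, (H1)–(H2) imply the following.*

- *(i) Given $\epsilon>0$, for all sufficiently small $h$ there is a policy in $\mathfrak U_h$ that uses finitely many actions and has cost less than $J^*+\epsilon$.*
- *(ii) $J^*_h\to J^*$ as $h\to0$.*
- *(iii) Given $\epsilon>0$, for all sufficiently small $h$ and all $\epsilon'\ge0$, every $\epsilon'$-optimal policy of the discrete-time model is $(\epsilon+\epsilon')$-optimal for the diffusion.*

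*The same holds if the discrete-time agents may randomize privately, or may use the whole path $O^i_{[0,jh]}$.*

**Proof.** We have $J^*_h\ge J^*$, and the discrete-time and continuous-time costs agree, so (ii) and (iii) follow from (i). The variants in the last sentence lie between $\mathfrak U_h$ and $\mathfrak U$, so they follow too.

To prove (i), fix $\pi$ with $J(\pi)<J^*+\epsilon$. We modify it three times, preserving this strict inequality.

**Step 1: draw the actions at random.** Let $\tau=T/K$ and $I_k=[k\tau,(k+1)\tau)$. For $k\ge1$ and $t\in I_k$, put
$$\bar m^i_t=\frac1\tau\int_{I_{k-1}}m^i_s\,ds,$$
and let $\bar m^i_t$ be a fixed point mass on $I_0$. Choose a Borel map $q^i:\mathbb U^i\to\mathbb U^i$ with finite range that moves each point by at most $\tau$.

Give each agent a private sequence of independent uniform variables, known at time $0$. Agent $i$ uses the $k$th of them to draw $U^i_k$ from the image of $\bar m^i_{k\tau}$ under $q^i$, and holds this action on $I_k$. Call the resulting joint control $\mu^\tau$.

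Let $f(t,\mathbf u)=\phi(t)\prod_if_i(u^i)$ with continuous factors. Given $(m^1,\dots,m^N)$, the integral $\int_0^Tf(t,\mu^\tau_t)\,dt$ is a sum of $K$ independent terms, each bounded by $\tau\|f\|_\infty$. Its conditional variance is therefore at most $T\tau\|f\|_\infty^2$. Since the agents draw independently, its conditional mean is
$$\int_0^T\phi(t)\prod_i(f_i\circ q^i)(\bar m^i_t)\,dt .$$

As $\tau\to0$, we have $f_i\circ q^i\to f_i$ uniformly. Also $f_i(\bar m^i_\cdot)\to f_i(m^i_\cdot)$ in $L^1[0,T]$, because delayed averaging is a contraction of $L^1$ that tends to the identity on continuous functions. All factors are bounded, so the conditional mean tends to $\int_0^Tf(t,\mu_t)\,dt$.

Countably many such $f$ span a dense subspace of $C([0,T]\times\mathbb U)$. Hence $\mu^\tau\to\mu$ in probability. By Lemma 2.2 we can fix $K$ so that the cost is below $J^*+\epsilon$.

**Step 2: fix the randomness.** There are finitely many action tables $\mathbf a=(a^i_k)$. Let $\Psi(V,\mathbf a)$ be the value of $ZC$ under the open-loop control $\mathbf a$. Each action is known at the start of its interval, so it can be substituted into the stochastic integral over that interval. The cost is thus $\mathbb E\,\Psi(V,\mathbf U)$, which depends only on the law of $(V,\mathbf U)$.

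The increments of $V^i$ after time $k\tau$ are independent of $(V^i_{[0,k\tau]},U^i_0,\dots,U^i_k)$. Therefore
$$p^i_k(a_0,\dots,a_k)=Q(U^i_0=a_0,\dots,U^i_k=a_k\mid V^i)$$
depends only on $V^i_{[0,k\tau]}$. Put $p^i_{-1}=1$. Let agent $i$ redraw its actions in order, using fresh private uniforms, with conditional probabilities $p^i_k/p^i_{k-1}$. Use a fixed action where the denominator vanishes.

The ratios telescope, so each $(V^i,U^i)$ keeps its law. By independence, $(V,\mathbf U)$ keeps its law too, and the cost is unchanged. By Fubini's theorem, some fixed value of the fresh uniforms gives a cost below $J^*+\epsilon$. For that value, $U^i_k$ is a function of $V^i_{[0,k\tau]}$, and hence almost surely a function of $O^i_{[0,k\tau]}$.

**Step 3: guess each action from the samples.** Keep $K$ fixed and let $h\to0$. For given $i$ and $k$, let $\mathcal G_h=\sigma(O^i_{jh}:jh\le k\tau)$. Then
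$$\mathbb E[H\mid\mathcal G_h]\to H\quad\text{in }L^2$$
for every square integrable function $H$ of $O^i_{[0,k\tau]}$. Indeed, if $H$ is a bounded continuous function of finitely many values of $O^i$, round their times down to the grid and use path continuity. Such $H$ are dense, and conditional expectation is a contraction.

Let $\hat U^i_k$ maximize $Q(U^i_k=a\mid\mathcal G_h)$ over the finitely many actions $a$. Taking $H=\mathbf 1\{U^i_k=a\}$ shows that $Q(\hat U^i_k\ne U^i_k)\to0$.

Let agent $i$ play $\hat U^i_k$ on $[jh,(j+1)h)$ whenever $jh\in I_k$. This policy belongs to $\mathfrak U_h$. Outside an event of vanishing probability, it differs from the policy of Step 2 only on a set of times of length at most $Kh$. By Lemma 2.2, its cost is below $J^*+\epsilon$ for all small $h$. ⋄

## 5. Failure of Continuity and Existence without Separability

Take two agents, scalar states starting at $0$, unit diffusion coefficients, $\mathbb U^1=\mathbb U^2=[-1,1]$ and $c_T=0$. Superscripts on $u$, $v$, $m$ and $X$ denote agents.

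- In Model I, let $b=u^1$ and $g^1=g^2=0$, and write $S=X$.
- In Model II, let $b^2_0=u^1$, let all other drifts vanish, and write $S=X^2$.

With the running costs below, all hypotheses of [16] hold.

Put $v^i_t=\int u\,m^i_t(du)$ and $A_t=\int_0^tv^1_s\,ds$. In both models $m^1$ is independent of $S$ under $Q$, and $Z=\mathcal E(\int v^1\,dS)$. Under $P$ we therefore have $S=A+B$, where $B$ is a Brownian motion independent of $m^1$. For $\ell(s)=1-e^{-s^2/2}$, a Gaussian integral gives
$$\Lambda(\pi):=\mathbb E_P\int_0^T\ell(S_t)\,dt=\int_0^T\Big(1-\frac{\mathbb E_P\,e^{-|A_t|^2/(2+2t)}}{\sqrt{1+t}}\Big)\,dt .\tag{5.1}$$
Let $\Lambda_0$ be the value of (5.1) at $A\equiv0$. Then $\Lambda\ge\Lambda_0$, with equality exactly when $v^1=0$ almost everywhere for $dt\otimes dP$. Moreover, $\Lambda\to\Lambda_0$ when $A\to0$ uniformly.

In the first example the agents gain by oscillating in step.

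**Proposition 5.1.** *With running cost $\ell(S)+1-u^1u^2$, in either model, $J$ is discontinuous on $\mathfrak U$ and has no minimizer in $\mathfrak U$.*

**Proof.** We have
$$J=\Lambda+\mathbb E_P\int_0^T(1-v^1_tv^2_t)\,dt\ \ge\ \Lambda_0 .$$
The open-loop policies $(r_n,r_n)$ of Remark 2.1 have cost tending to $\Lambda_0$, so $J^*=\Lambda_0$. A minimizer would have $\Lambda=\Lambda_0$, and hence $v^1=0$. Its cost would then be $\Lambda_0+T$, a contradiction.

The policies $(r_n,r_n)$ and $(r_n,-r_n)$ have the same limit in $\mathfrak U$. Their costs tend to $\Lambda_0$ and $\Lambda_0+2T$ respectively, so $J$ is discontinuous. ⋄

In the second example, agent 1 sends a message on a rapidly oscillating carrier whose effect on the state vanishes in the limit.

**Proposition 5.2.** *In Model II, with $T=3$ and running cost $\ell(S)+1-u^2\tanh X^1$, there is no optimal policy in $\mathfrak U$.*

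**Proof.** Write $J=\Lambda+D$, where $D=\mathbb E_P\int_0^T(1-v^2_t\tanh X^1_t)\,dt$, and let $D^*=\inf_{\mathfrak U}D$. Under every policy, $X^1$ and $B$ are independent $P$-Brownian motions.

First we show that $D^*<T$. Let agent 1 play $\zeta=\operatorname{sgn}X^1_1$ on $[1,2)$, and let agent 2 play $\operatorname{sgn}(S_2-S_1)$ on $[2,3]$. Both play $0$ at other times. Then
$$T-D=P(|B_2-B_1|<1)\int_2^3\mathbb E_P[\zeta\tanh X^1_t]\,dt>0 .$$

Next we show that $J^*=\Lambda_0+D^*$. The inequality $\ge$ is clear. By Theorem 4.1, there is a deterministic piecewise constant policy $(\gamma^1_t(X^1),\gamma^2_t(S))$, with $K$ pieces say, for which $D<D^*+\epsilon$. Replace it by
$$U^1_t=r_n(t)\,\gamma^1_t(X^1),\qquad U^2_t=\gamma^2_t(\tilde S),\qquad\tilde S_t=\int_0^tr_n\,dS .$$
Under the new policy, $d\tilde S_t=\gamma^1_t(X^1)\,dt+r_n(t)\,dB_t$, and $\int r_n\,dB$ is a Brownian motion independent of $X^1$. So $(X^1,\tilde S)$ has the law that $(X^1,S)$ had before, and $D$ is unchanged. On the other hand $|A_t|\le K/n$, so $\Lambda\to\Lambda_0$. This proves the equality.

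An optimal policy must therefore have both $\Lambda=\Lambda_0$ and $D=D^*$. The first condition forces $v^1=0$, so $P=Q$ and $m^2$ is independent of $X^1$. Then $D=T>D^*$, a contradiction. ⋄

**Remark 5.1.** In Model II, continuity fails even for one agent, contrary to [16, Lemma 2.6]. Take $dX=U\,dt+dW$, $T=2$ and $c=1+u$. Play $r_n$ on $[0,1)$ and $\operatorname{sgn}\int_0^1r_n\,dX$ on $[1,2]$. Under $P$ this integral has law $\mathcal N(1,1)$, so the costs converge to a number greater than $2$. Under $Q$ it is standard normal and jointly Gaussian with $X$, with covariances tending to zero. The policies therefore converge to the one that plays $\frac12(\delta_{-1}+\delta_1)$ and then an independent fair sign. That policy has cost $2$.

## 6. Conclusion

Under (H1)–(H2), the discrete-time approximation theorem for all four information structures follows from weak $L^2$ continuity of the Girsanov density and three elementary modifications of a policy. It does not rely on the existence of an optimal policy. Existence holds for one controller and for teams satisfying (Sep). For other teams it can fail, because fast oscillations allow coordination and signaling that independent relaxed controls cannot reproduce.

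## 7. Appendix

**Proof of Lemma 2.1.** The densities are bounded in $L^2(Q)$, so it suffices to test them against bounded random variables. Let $P=\mathcal E(\int\alpha\,dV)\,Q$, so that $B=V-\int_0^\cdot\alpha_s\,ds$ is a $P$-Brownian motion. Put $\Delta^n=\alpha^n-\alpha$. Then
$$\frac{\mathcal E(\int\alpha^n\,dV)}{\mathcal E(\int\alpha\,dV)}=R^n_T,\qquad\text{where}\quad R^n_t=1+\int_0^tR^n_s\,\Delta^n_s\cdot dB_s .$$
The $R^n$ are $P$-martingales, bounded in $L^2(P)$. It is enough to show that $R^n_T\to1$ weakly in $L^2(P)$.

The Itô integral is a linear isometry, and so it is weakly continuous. It therefore suffices that $R^n\Delta^n\to0$ weakly among progressively measurable processes in $L^2(dt\otimes dP)$. This sequence is bounded, and the processes $H\mathbf 1_{(s,t]}$, with $H$ bounded and $\mathcal F_s$-measurable, span a dense subspace. For such a process, the martingale property gives
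$$\mathbb E_P\int_s^tR^n_r\,H\cdot\Delta^n_r\,dr=\mathbb E_P\Big[R^n_T\;H\cdot\int_s^t\Delta^n_r\,dr\Big].$$
The right side tends to zero by the Cauchy–Schwarz inequality and bounded convergence. ⋄

**Proof of Lemma 3.1.** Let $M$ bound the $L^2$ norms of the densities. The inequality $|\int f\,d\rho_n|\le M\|f\|_{L^2(w)}$, for $f\in C_b(\mathsf E)$, passes to $\rho$. This proves the first claim.

Integration against $\rho_n$ or $\rho$ is thus a linear functional of norm at most $M$ on $L^2(w;C(\mathsf K))$, a space that contains $F$. These functionals converge on the products $f(e)g(k)$ with $f\in C_b(\mathsf E)$ and $g\in C(\mathsf K)$. Such products span a dense subspace, so the functionals converge at $F$. ⋄
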